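\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Tower-type bounds on the critical mass\\ in heavy ball dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a $C^{1,1}_{\mathrm{loc}}$ semi-algebraic function with bounded gradient trajectories. Josz and Li proved that the solutions to $\epsilon\ddot x+\dot x+\nabla f(x)=0$ with initial data of norm at most $R$ are bounded once the mass $\epsilon$ is below a positive threshold. We show that, for large $R$, this threshold can be smaller than the reciprocal of a tower of exponentials in $R$ of any prescribed height. This happens for polynomials in three variables, and for semi-algebraic functions of two variables with a globally Lipschitz gradient. Conversely, for each such $f$ on the plane, the reciprocal of some tower is an admissible mass. The planar examples impose the same restriction on the step size of the gradient method.
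\end{abstract}

\section{Introduction}

Let $\|\cdot\|$ be the Euclidean norm and $B(0,R)$ the closed ball of radius $R$. We write $\exp_k$ for the $k$-fold iterate of the exponential. A function is $C^{1,1}_{\mathrm{loc}}$ if its gradient is locally Lipschitz, and it has \emph{bounded gradient trajectories} if every solution to $\dot x=-\nabla f(x)$ is bounded in forward time. We consider the heavy ball system
\begin{equation}\label{eq:P}\tag{$P_\epsilon$}
\epsilon\ddot x+\dot x+\nabla f(x)=0,\qquad x(0)=x_0,\quad \dot x(0)=\dot x_0 .
\end{equation}
A general friction $\gamma>0$ reduces to this case by a change of time, which replaces $\epsilon$ by $\epsilon/\gamma^2$.

For lower bounded $f$, Attouch, Goudou and Redont \cite{agr} proved that the solutions are global and approach gradient trajectories on finite time intervals as $\epsilon\searrow0$. On $[0,\infty)$ the two dynamics may part ways. Nevertheless, Josz and Li \cite[Theorem 1 and Section 4]{jl} showed that boundedness survives. Define the \emph{critical mass}
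\[
\bar\epsilon_f(R):=\inf\{\epsilon>0:\ \text{\eqref{eq:P} has an unbounded solution with } x_0,\dot x_0\in B(0,R)\}.
\]
Their result gives $\bar\epsilon_f(R)>0$ for all $R$ whenever $f$ is $C^{1,1}_{\mathrm{loc}}$, lower bounded, definable in an o-minimal structure, and has bounded gradient trajectories.

Their proof uses compactness and gives no rate. The critical mass is infinite if $f$ is coercive, or convex with a minimizer \cite{alvarez}. One might therefore hope for a threshold independent of $R$ when $\nabla f$ is globally Lipschitz, or for a threshold polynomial in $1/R$ when $f$ is a polynomial. Both hopes fail, and no tower of fixed height repairs them.

\begin{theorem}\label{thm:lower}
For every integer $k\geqslant1$, each of the following classes contains a lower bounded function $f$ with bounded gradient trajectories such that
\[
\bar\epsilon_f(R)\leqslant 1/\exp_k(R)\qquad\text{for all sufficiently large }R:
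\]
\begin{enumerate}
\item[(a)] bounded rational functions on $\mathbb R^2$ without poles;
\item[(b)] bounded semi-algebraic functions on $\mathbb R^2$ with a $1$-Lipschitz gradient;
\item[(c)] polynomials on $\mathbb R^3$ with rational coefficients and degree $O(k^2)$.
\end{enumerate}
More precisely, for large $R$ the ball $B(0,R)$ contains a nonempty open set of points $x_0$ such that, for every $\epsilon\in[1/\exp_k(R),1]$, the solution to \eqref{eq:P} with $\dot x_0=0$ satisfies $\|x(t)\|\to\infty$.
\end{theorem}

In the plane nothing worse can occur. Let $\rho(R)$ be the supremum of $\|x(t)\|$ over all $t\geqslant0$ and all gradient trajectories starting in $B(0,R)$. It is finite for $C^{1,1}_{\mathrm{loc}}$ semi-algebraic functions with bounded gradient trajectories \cite[Lemma 1]{josz}.

\begin{theorem}\label{thm:upper}
Let $f:\mathbb R^n\to\mathbb R$ be a $C^{1,1}_{\mathrm{loc}}$ semi-algebraic function with bounded gradient trajectories and $m$ critical values.
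\begin{enumerate}
\item[(a)] There is $\nu>0$ such that $\bar\epsilon_f(R)\geqslant\exp(-S^\nu)$ for all $R\geqslant1$, where $S$ is the image of $R$ under the $(2m+3)$-fold iterate of $r\mapsto\rho(r)+1$.
\item[(b)] If $n=2$, there is an integer $k$ such that $\bar\epsilon_f(R)\geqslant1/\exp_k(R)$ for all $R\geqslant1$.
\end{enumerate}
\end{theorem}

Thus towers of finite but unbounded height are the exact scale of the theorem of Josz and Li for planar semi-algebraic functions. We do not know whether Theorem \ref{thm:upper}(b) holds for $n\geqslant3$, nor whether two variables suffice in Theorem \ref{thm:lower}(c).

We are not aware of published estimates of the critical mass in this setting. The discrete counterparts of \cite{jl}, for the gradient method \cite{josz} and the momentum method \cite{jll}, also give a threshold without a rate in $R$. The recent non-oscillation theorems \cite{ding,djk} describe one gradient trajectory at a time and do not estimate $\rho$. Ryu \cite{ryu} separates inertial from gradient dynamics in a different way, by a convergent trajectory of infinite length for a convex potential with vanishing friction. Two ingredients of our construction have known origins. The coordinates come from the example $(x_1x_2-1)^2$ of \cite[Section 2]{jl}. Each exponential comes from a passage near a saddle-node, a mechanism familiar from Dulac's problem \cite{ily}.

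The example is defined in Section \ref{sec:ex}, and five lemmas follow in Section \ref{sec:lem}. The two theorems are proved in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:app} treats the gradient method.

\section{Example}\label{sec:ex}

Fix an integer $p\geqslant3$ and let $N:=2p+5$. Implied constants may depend on $p$, but never on $\epsilon$. For $x\in\mathbb R^2$ put
\[
s:=\frac{x_1^2-x_2^2}{2},\qquad u:=1+s^2,\qquad v:=1-x_1x_2 .
\]
The gradients of $s$ and $v$ are orthogonal and have norm $\|x\|$. Moreover $\|x\|^2=2\sqrt{s^2+(1-v)^2}$. Define
\begin{equation}\label{eq:f}
H:=\frac{1-D}{u^{p}}+\frac{2p\,v^2}{u^{p+1}}\Bigg(1+\sum_{j=1}^N\frac1{1+u^{2j}v^2}\Bigg)+\Big(\frac{v^2}{u}\Big)^{p+2},
\qquad f:=\frac{2H}{2+H},
\end{equation}
where $D$ is either of the functions
\[
D_1:=\frac{2}{1+u^{2N}v^2},\qquad D_2:=u\,\chi(u^{-N}-v).
\]
Here $\chi(t)$ equals $0$ for $t\leqslant0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\geqslant1$. The choice $D_1$ will give parts (a) and (c) of Theorem \ref{thm:lower}, and $D_2$ will give part (b). Statements about $f$ refer to both choices unless one is specified. We also write
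\[
U:=\log u,\qquad V:=\log|v|,\qquad W_j:=V+jU,
\]
\[
\mu:=8p\,u^{-p-1/2},\qquad \lambda:=1+\sum_{j=1}^N\big(1+e^{2W_j}\big)^{-2}.
\]
Note that $\lambda$ is a bounded Lipschitz function of $(U,V)$.

The following picture motivates these formulas. The graph of $f$ has a valley along the hyperbola $v=0$, which descends toward infinity. The term $D$ digs a trench in which $f<0$, and a trajectory that falls into it cannot escape. Outside the trench, gradient trajectories approximately satisfy $dV/dU=-\lambda$. They cross the curves $|v|=u^{-1},u^{-2},\dots$ in turn and end in the trench. However, $\lambda$ is very close to $j$ just before the $j$th curve, so each crossing costs one exponential. The heavy ball feels in addition a centrifugal force, which keeps it on the bank $v\geqslant\epsilon u^{-p-1}$. If $\epsilon$ exceeds the reciprocal of a tower, this force takes over before the ball comes near the trench.

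We record the estimates behind this picture. Suppose that $v$ is bounded and $u$ is large. Then $\|x\|^2=2\sqrt u\,(1+O(1/u))$ and $df/dH=4/(2+H)^2=1+O(1/u)$. The $v$-derivative of the middle term of $H$ is $4pu^{-p-1}\lambda v$, and its $u$-derivative is $O(u^{-p-2})$. Since $\|\nabla u\|^2=4(u-1)\|x\|^2$, we obtain
\begin{align}
-\langle\nabla U,\nabla f\rangle&=\mu\,(1+O(1/u))\Big(1-D+\frac{u\,\partial_uD}{p}+O(1/u)\Big),\label{eq:A}\\
-\langle\nabla v,\nabla f\rangle&=-\mu\,(1+O(1/u))\Big(\lambda v-\frac{u\,\partial_vD}{4p}+O(|v|/u)\Big).\label{eq:B}
\end{align}

For $\epsilon\in(0,1]$, the ball will remain in
\[
\Omega_\epsilon:=\big\{x:\ \max\{\epsilon,1/u\}\,u^{-p-1}\leqslant v\leqslant1/2\big\}.
\]
On this set $D_2$ vanishes. For $D=D_1$, the quantities $D$, $u\,\partial_uD$ and $u\,\partial_vD/v$ are $O(u^{1-2N}v^{-4})=O(1/u)$. Hence, on $\Omega_\epsilon$ and for large $u$,
\begin{equation}\label{eq:first}
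-\langle\nabla U,\nabla f\rangle=\mu(1+O(1/u)),\qquad -\langle\nabla V,\nabla f\rangle=-\mu(\lambda+O(1/u)).
\end{equation}
Finally, let $h\in\mathbb R^2$, $a:=\langle\nabla U,h\rangle$ and $b:=\langle\nabla V,h\rangle$. Then $h=(\frac{ua}{2s}\nabla s+vb\nabla v)/\|x\|^2$, so
\[
\nabla^2v[h,h]=-2h_1h_2=\frac{2}{\|x\|^4}\Big((1-v)\Big(\frac{u^2a^2}{4s^2}-v^2b^2\Big)+uvab\Big).
\]
On $\Omega_\epsilon$ and for large $u$, we have $\|h\|=O(\|x\|(|a|+|b|))$ and $\nabla^2U=O(\|x\|^{-2})$. Therefore
\begin{equation}\label{eq:second}
\nabla^2U[h,h]=O(a^2+b^2),\qquad \nabla^2V[h,h]=\kappa\,\frac{a^2}{v}+O(a^2+b^2),
\end{equation}
where $\kappa:=(1-v)u^2/(2s^2\|x\|^4)\in[1/20,1/4]$. The term $\kappa a^2/v$ accounts for the centrifugal force.

\section{Preliminary lemmas}\label{sec:lem}

We start with the global properties of the function \eqref{eq:f}.

\begin{lemma}\label{lem:reg}
We have $-2\leqslant f<2$ and $\liminf_{\|x\|\to\infty}f(x)\geqslant0$. If $D=D_2$, then $\nabla f$ is globally Lipschitz.
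\end{lemma}
\begin{proof}
Let $\Theta:=(v^2/u)^{p+2}$. We have $2+H\geqslant1+\Theta$, which gives the first assertion. The second follows from $H\geqslant\Theta-2u^{1-p}$, because $\max\{u,\Theta\}\to\infty$ as $\|x\|\to\infty$.

Let $D=D_2$ and regard $H$ as a $C^{1,1}_{\mathrm{loc}}$ function of $(s,v)$. Each of its terms has partial derivatives of order $i\in\{1,2\}$ of size $O((1+\Theta)u^{-i/2})$, almost everywhere. For the $j$th term of the sum, write it as $2pu^{-p-1-2j}\psi(u^jv)$ with $\psi(t)=t^2/(1+t^2)$. Each $s$-derivative then costs a factor $O(u^{-1/2})$, and each $v$-derivative a factor $O(u^j)$. The other terms are immediate. It follows that the derivatives of $f$ of order $i$ in $(s,v)$ are $O(u^{-i/2}/(1+\Theta))$. Thus $\nabla^2f=O((1+\|x\|^2/u)/(1+\Theta))$ almost everywhere. This is bounded, since $\|x\|^2=O(\sqrt u+|v|)$.
\end{proof}

Lemma \ref{lem:trap} shows that gradient trajectories cannot escape. It allows for a small error, which is needed for the polynomial example.

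\begin{lemma}\label{lem:trap}
There is no $C^1$ curve $x:[0,\infty)\to\mathbb R^2$ such that $\|x(t)\|\to\infty$ and, for all large $t$,
\[
\|\dot x+\nabla f(x)\|\leqslant\|x\|^{-8N},\qquad f(x)\geqslant-\|x\|^{-8N}.
\]
\end{lemma}
\begin{proof}
Suppose that such a curve exists. All statements below concern large times, and constants may depend on the curve.

Where $|v|\geqslant1$ we have $v\,\partial_vD\leqslant0$, so $\operatorname{sign}(v)\,\partial_vH\geqslant u^{-p-1}$. Since $u=O(\|x\|^4)$ and $H=O(\|x\|^{4p+8})$, at such points
\[
\frac{d}{dt}|v|\leqslant-c\|x\|^{-12p-18}+\|x\|^{1-8N}<0
\]
for some $c>0$. Hence $v$ is bounded, $u\to\infty$, and $\|x\|^{-8N}=O(u^{-2N})$. Up to errors $O(\mu u^{-N-1})$, the derivatives $\dot U$ and $\dot v$ are therefore given by \eqref{eq:A} and \eqref{eq:B}. The lower bound on $f$ gives
\begin{equation}\label{eq:D}
D\leqslant1+O(1/u).
\end{equation}
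Introduce the time $\tau$ with $d\tau=\mu\,dt$, and denote $d/d\tau$ by a prime. Since $D\geqslant0$ and $u\,\partial_uD\leqslant D$, we have $U'\leqslant1+O(1/u)$. In particular $\tau\to\infty$.

We claim that eventually
\begin{equation}\label{eq:out}
|v|\geqslant u^{-N}/2\qquad\text{and}\qquad v\,\partial_vD\leqslant0 .
\end{equation}
For $D_1$ this follows from \eqref{eq:D}. For $D_2$, let $w:=u^{-N}-v$. By \eqref{eq:D} we have $w\leqslant1/2$ and $U'=O(1)$. Whenever $u^Nw\geqslant1/2$, we have $|v|\leqslant w$ and $-\partial_vD\geqslant3uw$, so \eqref{eq:B} yields $w'\geqslant u^2w/(2p)$. Then $u^Nw$ is increasing. If $u^Nw\geqslant1/2$ held at one large time, it would thus persist and $w$ would be unbounded. Consequently $v>u^{-N}/2$ eventually, which proves \eqref{eq:out}.

By \eqref{eq:B} and \eqref{eq:out}, $V'\leqslant-\lambda+O(1/u)$. Hence $W_0=V\leqslant-\tau/2$ eventually. As $W_N\geqslant-\log2$, it follows that $1/u$ decays exponentially in $\tau$. Let $1\leqslant j\leqslant N$, and assume that $W_0,\dots,W_{j-1}$ tend to $-\infty$ at least linearly in $\tau$. Then, for some $c>0$,
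\[
W_j'\leqslant j-\lambda+O(1/u)\leqslant-\big(1+e^{2W_j}\big)^{-2}+O(e^{-c\tau}).
\]
This shows first that $W_j$ is bounded above, and then that it tends to $-\infty$ at least linearly. By induction $W_N\to-\infty$, contrary to \eqref{eq:out}.
\end{proof}

The tower comes from the following statement about a scalar equation.

\begin{lemma}\label{lem:tower}
For every $C\geqslant1$, the following holds for all sufficiently large $A$ and all $\epsilon\in[1/\exp_{p+2}(A),1]$. Let $V$ be a continuous, piecewise $C^1$ function of $U$ on an interval with left endpoint $A$. Assume that $V(A)\in[-4,-2]$ and
\begin{equation}\label{eq:scalar}
\Big|\frac{dV}{dU}+\lambda-\epsilon\,g(U)\,e^{-(p+1/2)U-V}\Big|\leqslant Ce^{-U},
\end{equation}
where $0\leqslant g\leqslant C$, and $g(U)\geqslant1/C$ for $U\geqslant A+1$. Then
\[
\max\{\log\epsilon,-U\}-(p+1)U+1\leqslant V\leqslant-2 .
\]
\end{lemma}
\begin{proof}
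The upper bound holds because $dV/dU<0$ wherever $V\geqslant-3$.

Let $A_1:=A$ and $A_{j+1}:=e^{A_j}$. All intervals below are intersected with the domain of $V$. We have $W_1(A_1)\geqslant A_1/2$. Suppose that $W_j(A_j)\geqslant A_j/2$ for some $j\leqslant p+1$. As long as $W_j\geqslant A_j/4$, we have $W_i\geqslant U$ for $i>j$. Hence $\lambda\leqslant j+e^{-A_j}+Ne^{-U}$ and
\[
\frac{dW_j}{dU}\geqslant-e^{-A_j}-(C+N)e^{-U}.
\]
The integral of the right side over $[A_j,A_{j+1}]$ is at least $-2>-A_j/4$. Thus $W_j\geqslant A_j/4$ on that whole interval, and $W_{j+1}(A_{j+1})\geqslant A_{j+1}$. By induction, $W_{p+1}\geqslant A/4\geqslant1$ on $[A,A_{p+2}]$, which gives the lower bound there.

For $U\geqslant A_{p+2}=\exp_{p+1}(A)$ we have $\log\epsilon\geqslant-U$. It remains to show that $Y:=W_{p+1}-\log\epsilon$ stays at least $1$. This is true at $A_{p+2}$, and wherever $Y\leqslant2$,
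\[
\frac{dY}{dU}\geqslant-N-1-C+C^{-1}e^{U/2-2}>0.\qedhere
\]
\end{proof}

The finite time tracking in \cite[Lemma 1]{jl} cannot follow the ball over the time spans of Lemma \ref{lem:tower}. We instead reduce the second order equation directly to \eqref{eq:scalar}, uniformly in the mass.

\begin{lemma}\label{lem:escape}
The following holds for all sufficiently large $A$ and all $\epsilon\in[1/\exp_{p+2}(A),1]$. Let $I$ be $[0,T]$ or $[0,\infty)$, and let $x:I\to\mathbb R^2$ be a $C^2$ curve with
\[
\|\epsilon\ddot x+\dot x+\nabla f(x)\|\leqslant\|x\|^{-8N},\qquad \dot x(0)=0,\quad U(0)=A,\quad v(0)\in[e^{-4},e^{-2}].
\]
Then, throughout $I$,
\begin{equation}\label{eq:boot}
x\in\Omega_\epsilon,\qquad U\geqslant A-1,\qquad|\dot U|\leqslant2\mu,\qquad|\dot V|\leqslant u\mu .
\end{equation}
If $I=[0,\infty)$, then $\|x(t)\|\to\infty$.
\end{lemma}
\begin{proof}
All inequalities in \eqref{eq:boot}, including those defining $\Omega_\epsilon$, are strict at $t=0$. It suffices to show that they are strict on any interval $[0,t_1]$ on which they hold.

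On such an interval put $a:=\dot U$ and $b:=\dot V$. Since $p\geqslant3$, we have $a^2+b^2=O(u^2\mu^2)=O(\mu/u)$. Also $(\|\nabla U\|+\|\nabla V\|)\|x\|^{-8N}=O(u^{p+9/4-2N})=O(\mu/u)$. The chain rule, \eqref{eq:first} and \eqref{eq:second} give
\begin{equation}\label{eq:ab}
\epsilon\dot a+a=\mu(1+O(1/u)),\qquad \epsilon\dot b+b=-\mu(\lambda+O(1/u))+\epsilon\kappa a^2/v .
\end{equation}
Here $\epsilon a^2/v\leqslant4\mu^2u^{p+1}=O(\mu\sqrt u)$. The logarithmic derivatives of $u$ and $\mu$ are $O(\mu)$. Therefore $\hat a:=a/\mu$ and $\hat b:=b/(u\mu)$ satisfy
\[
\epsilon\frac{d\hat a}{dt}+\hat a=1+O(e^{-A}),\qquad\epsilon\frac{d\hat b}{dt}+\hat b=O(e^{-A/2}).
\]
Both vanish at $t=0$, so $\hat a=1-e^{-t/\epsilon}+O(e^{-A})$ and $\hat b=O(e^{-A/2})$. The last two inequalities in \eqref{eq:boot} are thus strict.

Set $\widetilde U:=U+\epsilon a$ and $\widetilde V:=V+\epsilon b$. They differ from $U$ and $V$ by $O(1/u)$, agree with them at $t=0$, and have the right sides of \eqref{eq:ab} as derivatives. In particular $\widetilde U$ increases, so $U>A-1$. Dividing the two equations gives
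\[
\frac{d\widetilde V}{d\widetilde U}=-\lambda(\widetilde U,\widetilde V)+\epsilon\,g\,e^{-(p+1/2)\widetilde U-\widetilde V}+O(e^{-\widetilde U}),\qquad g=8p\,\kappa\,\hat a^2\,(1+O(1/u)).
\]
If $\widetilde U\geqslant A+1$, then $t\geqslant1\geqslant\epsilon$ because $d\widetilde U/dt\leqslant1$, and hence $\hat a\geqslant1/2$. Lemma \ref{lem:tower} therefore applies to $(\widetilde U,\widetilde V)$, with a constant $C$ depending only on $p$. It shows that the inequalities defining $\Omega_\epsilon$ are strict. This proves \eqref{eq:boot}.

If $I=[0,\infty)$ and $\widetilde U$ were bounded, then $\mu$, and with it $d\widetilde U/dt$, would be bounded away from zero. This is absurd, so $u\to\infty$.
\end{proof}

The last lemma is independent of the example and serves only for Theorem \ref{thm:upper}. In its proof, \emph{definable} refers to the real field with all real power functions. This structure is o-minimal and polynomially bounded \cite{miller}. Every nonzero definable germ $\theta$ at $+\infty$ satisfies $\theta\sim cr^q$ and $r\theta'/\theta\to q$ for some $c\neq0$ and some real $q$, called its \emph{exponent}. We use the preparation theorem \cite[Theorem 2.1]{ds}: the domain of a definable function of $(r,y)$ is a finite union of definable sets, on each of which the function equals $a(r)|y-c(r)|^b$ times a factor in $(1/2,3/2)$. Here $a$ and $c$ are definable, $y\neq c(r)$, and $b$ is constant.

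Given an equation $y'=G(r,y)$, call a band $\{\alpha(r)<y<\beta(r)\}$ \emph{short} if there is $k$ such that $r_2\leqslant\exp_k(r_1)$ whenever a solution stays in the band on $[r_1,r_2]$ with $r_1\geqslant k$.

\begin{lemma}\label{lem:band}
Let $\alpha<\beta$ be continuous semi-algebraic functions on $[r_0,\infty)$, and let $G$ be a locally Lipschitz semi-algebraic function on the band between them. Assume that, for each $r_1$, the solutions to $y'=G(r,y)$ in the band that start at $r=r_1$ have intervals of existence of uniformly bounded length. Then the band is short.
\end{lemma}
\begin{proof}
Throughout, $r$ is large and germs are definable.

\emph{Step 1: all germs are crossed in the same direction.} For a germ $\alpha<\theta<\beta$, let $\Delta(\theta):=G(r,\theta)-\theta'$. The assumption gives $\Delta(\theta)\neq0$. If $\Delta$ had opposite signs at two germs, the region between them would be forward or backward invariant. In both cases it would contain arbitrarily long solutions starting at a fixed $r_1$. After replacing $y$ by $-y$ if necessary, we thus have $\Delta(\theta)>0$ for all $\theta$. Each graph is then crossed at most once, so a band cut by finitely many germs into short bands is short. We may therefore assume that $G$ is $C^2$, that $\partial_yG$ has constant sign, and that $\partial_y^2G$ has the prepared form on the whole band.

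\emph{Step 2: a lower bound on the crossing speed.} Fix $\theta$ and let $\ell:=\min\{\theta-\alpha,\beta-\theta\}$ and $\Lambda:=\partial_yG(r,\theta)$. On $|y-\theta|\leqslant\ell/2$, the values of $\partial_y^2G$ agree up to a bounded positive factor. Since $\partial_yG$ does not change sign, $\ell\,\partial_y^2G=O(|\Lambda|)$ there. For any real $q$ less than the exponent of $\ell$, Taylor's formula gives
\[
0<r\Delta(\theta\pm r^q)=r\Delta(\theta)\pm(r\Lambda-q)r^q+o(|r\Lambda|r^q).
\]
Except for at most one value of $q$, this implies that $r\Delta(\theta)$ has exponent at least $q$. Hence $\lim r\Delta(\theta)/\ell\in(0,\infty]$.

In the coordinate $z:=(y-\alpha)/(\beta-y)\in(0,\infty)$, the equation reads $rz'/z=h(r,z)$ with $h$ definable and continuous. If the germ $\vartheta$ corresponds to $\theta$, then
\[
h(r,\vartheta)-\frac{r\vartheta'}{\vartheta}=r\Delta(\theta)\Big(\frac1{\theta-\alpha}+\frac1{\beta-\theta}\Big).
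\]
Consequently
\begin{equation}\label{eq:gap}
\lim_{r\to\infty}h(r,\vartheta(r))>q\qquad\text{for every positive germ $\vartheta$ of exponent $q$.}
\end{equation}

\emph{Step 3: a short band around each power.} Fix $q\in\mathbb R$ and put $w:=z/r^q$. By cell decomposition, there are $A_0>1$ and $\delta>0$ such that $h$ is monotone in $z$ on $A_0\leqslant w\leqslant r^\delta$. After decreasing $\delta$, \eqref{eq:gap} gives $c>0$ such that $h\geqslant q+\delta+c$ on both edges of this band, hence on all of it. Solutions in this band satisfy $r_2\leqslant r_1^{1+\delta/c}$.

Next, for $A\geqslant A_0$, apply \eqref{eq:gap} to a definable minimizer of $h(r,\cdot)$ on $1/A\leqslant w\leqslant A$. We obtain $T(A)>0$ such that $h-q\geqslant1/T(A)$ on this range for all $r\geqslant T(A)$. The function $T$ can be chosen definable, so $T(A)\leqslant A^j$ for some $j\geqslant1$ and all large $A$. Consider a solution in the band $r^{-1/j}<w<A_0$ on $[r_1,r_2]$. Taking $A=r^{1/j}$ shows that $w$ increases. Taking then $A=r_1^{1/j}$ gives $d\log w/d\log r\geqslant1/r_1$, whence $\log(r_2/r_1)\leqslant r_1\log(A_0r_1)$. Thus the band $r^{q-1/j}<z<r^{q+\delta}$ is short.

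\emph{Step 4: the two ends.} By preparation, for large $Q$ the function $h$ equals $a(r)z^b$ on $0<z<r^{-Q}$, up to a factor between two positive constants. If $a=0$ or $b\geqslant0$, then $h$ is bounded there for bounded $r$. Solutions starting with small $z$ would then be arbitrarily long, which is excluded. So $b<0$, and $a>0$ by \eqref{eq:gap} with $q$ very negative. After increasing $Q$, we have $h\geqslant z^{b/2}$. Then $z^{-b/2}\in(0,1)$ has derivative at least $|b|/2$ with respect to $\log r$, so this band is short. The band $z>r^Q$ is treated in the same way, with $b>0$. By compactness of $[-Q,Q]$, finitely many bands from Step 3 cover the rest.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Take $p:=\max\{k,3\}$. We use a standard consequence of the Kurdyka--\L ojasiewicz inequality \cite{kurdyka}: a gradient trajectory of a $C^1$ semi-algebraic function that has a cluster point converges to a critical point.

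\medskip\noindent\emph{Parts (a) and (b).} An unbounded gradient trajectory of \eqref{eq:f} would tend to infinity. Since $f$ decreases along it, Lemma \ref{lem:reg} would give $f\geqslant0$ along it, contrary to Lemma \ref{lem:trap}. So $f$ has bounded gradient trajectories.

For large $R$, the open set
\[
\mathcal O_R:=\{x:\ \|x\|<R/2,\ u>R,\ e^{-4}<v<e^{-2}\}
\]
is nonempty, because $u\sim\|x\|^4/4$ when $v$ is bounded. By Lemma \ref{lem:escape}, the solution to \eqref{eq:P} with $x_0\in\mathcal O_R$ and $\dot x_0=0$ tends to infinity for every $\epsilon\in[1/\exp_{p+1}(R),1]$. With $D=D_1$, this proves (a).

With $D=D_2$, let $L\geqslant1$ be a Lipschitz constant of $\nabla f$. Up to a change of time, the system for $f/L$ with mass $\epsilon$ is the system for $f$ with mass $\epsilon/L$. Since $L\exp_k(R)\leqslant\exp_{p+1}(R)$ for large $R$, the function $f/L$ proves (b).

\medskip\noindent\emph{Part (c).} Let $D=D_1$. We clear the denominator of $f$ by means of a third variable $z$. Write $f=P/Q$ with
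\[
Q:=u^{p+2}(2+H)\prod_{j=1}^N(1+u^{2j}v^2)\geqslant1 .
\]
Both $P$ and $Q$ are polynomials in $x$ with rational coefficients and degree $O(p^2)$. Let $\sigma:=1+\|x\|^2$, and choose a positive integer $d=O(p^2)$ such that $\nabla f$, $\nabla Q$ and $\nabla^2Q$ are $O(\sigma^d)$. Put
\[
K:=4d+8N+1,\qquad M:=Q\sigma^K,\qquad w:=Mz-1,
\]
and define
\[
F(x,z):=f+(3-f)w^2=3w^2+P\sigma^Kz(2-Mz).
\]
This is a polynomial with rational coefficients. Its degree is $O(p^2)$, with an absolute constant. We have $F\geqslant f+w^2\geqslant-2$. For bounded $w$,
\begin{equation}\label{eq:F}
\nabla_xF=\nabla f+O(|w|\sigma^d),\qquad \partial_zF=\omega w/M,\qquad\text{where }\ \omega:=2(3-f)M^2\geqslant2M^2 .
\end{equation}

Suppose that $F$ has an unbounded gradient trajectory. Along it $w$ is bounded, hence so is $z$, and therefore $\|x\|\to\infty$. By \eqref{eq:F},
\[
\frac{d}{dt}(Mw)=-\omega Mw+O(M\sigma^{2d}).
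\]
Since $\sigma^{2d}=o(M)$, at large times $|Mw|$ decreases at rate at least $1$ whenever it exceeds $1$. Eventually $|w|\leqslant1/M\leqslant\sigma^{-K}$. Moreover, $F$ decreases and $F\geqslant f$, so $F\geqslant0$ along the trajectory by Lemma \ref{lem:reg}. Thus $f\geqslant-5w^2$. In view of \eqref{eq:F}, the curve $x$ contradicts Lemma \ref{lem:trap}. Hence $F$ has bounded gradient trajectories.

Now let $R$ be large and $\epsilon\in[1/\exp_{p+1}(R),1]$. Put $\xi:=z-1/M=w/M$. Release the heavy ball for $F$ at rest from a point of
\[
\{(x,z):\ x\in\mathcal O_R,\ \sigma^K(\omega+1/2)\xi^2<1\},
\]
which is a nonempty open subset of $B(0,R)$. Consider
\[
E:=\epsilon\dot\xi^2+\epsilon\xi\dot\xi+(\omega+1/2)\xi^2,\qquad\text{so that}\qquad w^2\leqslant E\leqslant\tfrac32(\dot\xi^2+\omega\xi^2).
\]
Initially $\sigma^KE<1$. Suppose that $\sigma^KE$ first equals $1$ at a time $T$. On $[0,T]$ we have $|w|\leqslant\sigma^{-K/2}$. By \eqref{eq:F}, the curve $x$ satisfies the hypothesis of Lemma \ref{lem:escape} as long as $u\geqslant R/3$. That lemma keeps $u\geqslant R/e$, so \eqref{eq:boot} holds on all of $[0,T]$.

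It follows that $\|\dot x\|=O(\|x\|u\mu)=O(1)$. From the product defining $Q$, it also follows that the logarithmic derivatives of $\sigma$, $Q$ and $3-f$ are $O(u\mu)$. For large $R$ we thus have $|\dot\omega|\leqslant\omega/4$ and $K|\dot\sigma|\leqslant\sigma/12$. The equation for $z$ becomes $\epsilon\ddot\xi+\dot\xi+\omega\xi=\eta$, where
\[
\eta:=\langle\nabla(1/M),\nabla_xF\rangle-\epsilon\nabla^2(1/M)[\dot x,\dot x]=O(\sigma^{2d-K}).
\]
Hence
\begin{align*}
\dot E&=-(2-\epsilon)\dot\xi^2-(\omega-\dot\omega)\xi^2+\eta(2\dot\xi+\xi)\\
&\leqslant-\tfrac12(\dot\xi^2+\omega\xi^2)+3\eta^2\leqslant-E/3+3\eta^2 .
\end{align*}
Therefore $\frac{d}{dt}(\sigma^KE)\leqslant-\sigma^KE/4+O(\sigma^{4d-K})$, which is negative at time $T$ if $R$ is large. This contradiction shows that $\sigma^KE<1$ at all times. Lemma \ref{lem:escape} then applies on $[0,\infty)$ and gives $\|x(t)\|\to\infty$. \qed

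\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\noindent\emph{Part (a).} As in \cite{josz,jl}, we pass the critical values one at a time, but we keep track of the constants. Let $\mathcal V$ be the set of critical values. It is finite, and nonempty because gradient trajectories converge.

By \cite{kurdyka}, on each ball $B(0,S)$ one has $\|\nabla f\|\geqslant c\,\operatorname{dist}(f,\mathcal V)^\theta$ for some $c>0$ and $\theta\in(0,1)$. A single $\theta$ works for all $S$. Indeed, by the preparation theorem, the order at $t=0^+$ of
\[
\min\big\{1,\ \inf\{\|\nabla f(x)\|:\ \|x\|\leqslant S,\ \operatorname{dist}(f(x),\mathcal V)=t\}\big\}
\]
takes finitely many values as $S$ varies. For this $\theta$, the best constant $c$ is semi-algebraic in $S$. Consequently, for $S\geqslant2$ there is a fixed power $L\geqslant S$ of $S$ such that, on $B(0,S)$,
\[
|f|\leqslant L,\qquad\|\nabla f\|\leqslant L,\qquad\nabla f\text{ is $L$-Lipschitz},\qquad L\|\nabla f\|\geqslant\operatorname{dist}(f,\mathcal V)^\theta .
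\]
Let $\delta$ be a fixed negative power of $L$ such that $6L\delta^{1-\theta}\leqslant1-\theta$ and $2\delta$ is less than the gaps in $\mathcal V$. Put $\tau:=9L^3/\delta^2$. If $\nu$ is large enough, independently of $S$, then $\epsilon\leqslant\exp(-S^\nu)$ implies
\begin{equation}\label{eq:small}
8\epsilon L\leqslant1,\qquad\epsilon(2L+L^2\tau)e^{L\tau}\leqslant1 .
\end{equation}

Take $S$ as in the statement and such an $\epsilon$. Consider a solution with $x_0,\dot x_0\in B(0,R)$ on an interval $[0,T]$ during which it stays in $B(0,S)$. Its velocity is an average of $\dot x_0$ and values of $-\nabla f$, so $\|\dot x\|\leqslant L$. Let $w:=\dot x+\nabla f(x)=-\epsilon\ddot x$. Almost everywhere,
\[
\frac{d}{dt}\|w\|\leqslant-\frac{\|w\|}{\epsilon}+L\|\dot x\|,\qquad\frac{d}{dt}\|\dot x\|\geqslant-\frac{\|w\|}{\epsilon}.
\]
Thus $\|w(t)\|\leqslant2Le^{-t/\epsilon}+\epsilon L^2$, and $g:=2\|w\|-\|\dot x\|$ satisfies $\dot g\leqslant-g/(2\epsilon)$. So $g>0$ only on an initial interval, possibly empty. There $\frac{d}{dt}\|w\|\leqslant-\|w\|/(2\epsilon)$, and the length traveled is at most $2\int\|w\|\leqslant8\epsilon L\leqslant1$. Afterwards $\|w\|\leqslant\|\dot x\|/2$, whence
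\[
-\frac{d}{dt}f(x)\geqslant\tfrac12\|\dot x\|^2\geqslant\tfrac13\|\dot x\|\|\nabla f(x)\|\geqslant\tfrac29\|\nabla f(x)\|^2 .
\]

The remaining time therefore splits into at most $2m+1$ intervals of two kinds. On those of the first kind, $f(x)$ is within $\delta$ of one critical value. The length traveled is then at most $3L\int_{-\delta}^{\delta}|t|^{-\theta}dt\leqslant1$. On those of the second kind, $\operatorname{dist}(f(x),\mathcal V)\geqslant\delta$. Then $\|\nabla f(x)\|\geqslant\delta/L$, and the duration is at most $\tau$. By Gronwall's lemma and \eqref{eq:small}, $x$ stays within distance $1$ of the gradient trajectory with the same starting point, provided that this trajectory lies in $B(0,S)$.

By induction, each of the at most $2m+2$ intervals replaces a bound $r$ on $\|x\|$ by $\rho(r)+1$, and the proviso is met by the choice of $S$. Hence $\|x\|\leqslant S-1$ on $[0,T]$. The solution thus never leaves $B(0,S)$.

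\medskip\noindent\emph{Part (b).} By part (a), it suffices to find $k$ such that $\rho(R)\leqslant\exp_k(R)$ for large $R$. Let $r:=\|x\|$. For large $r_0$, cell decomposition cuts $\{r\geqslant r_0\}$ into sectors by finitely many disjoint $C^1$ semi-algebraic curves parametrized by $r$. We may require that:
\begin{itemize}
\item the four half-axes are among the curves;
\item $\langle\nabla f(x),x\rangle$ and $\|\nabla f(x)\|$ have constant sign on each curve and on each open sector;
\item along each curve, $\nabla f$ is either everywhere transverse or everywhere tangent (possibly zero).
\end{itemize}
A tangent curve is locally invariant. The radius does not increase along it, since no trajectory is unbounded.

Let $r_0<R<R'$, and suppose that a gradient trajectory from $B(0,R)$ reaches the radius $R'$. It contains an arc from radius $R$ to radius $R'$ whose interior lies in $\{R<r<R'\}$. This arc meets no tangent curve.

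We claim that the interior of the arc meets each transverse curve at most once. Each curve can be crossed in only one direction. Between two consecutive crossings of one curve, the arc would therefore make a full turn through all sectors and curves. In particular, all critical points would lie in $B(0,r_0)$. This turn and the piece of the curve between the two crossings form a Jordan curve in $\{R<r<R'\}$ around the origin. As in the Poincar\'e--Bendixson theorem \cite[Chapter 16]{cl}, the trajectory afterwards stays on one side of it. This side is the exterior, because the trajectory reaches the radius $R'$. It then cannot converge to a critical point, a contradiction.

The arc thus consists of a bounded number of pieces, each in one sector. Only sectors in which $\dot r>0$ can increase the radius. In the coordinates $(r,y)$ with $y:=|x_2|/r$, such a sector is a band, and the trajectories in it are the solutions to a semi-algebraic equation $dy/dr=G(r,y)$. Lemma \ref{lem:band} applies because $\rho$ is finite. Composing the resulting bounds gives $R'\leqslant\exp_k(R)$ for large $R$, with $k$ depending only on $f$. \qed

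\section{An application to the gradient method}\label{sec:app}

For a definable $C^{1,1}_{\mathrm{loc}}$ function with bounded gradient trajectories, the gradient method started in a bounded set converges for all sufficiently small constant step sizes \cite[Theorem 1]{josz}. When the gradient is $1$-Lipschitz, every step size in $(0,1]$ decreases the objective. Boundedness of the iterates can require far smaller steps.

\begin{corollary}
For every $k\geqslant1$, there is a bounded semi-algebraic function $f:\mathbb R^2\to\mathbb R$ with a $1$-Lipschitz gradient and bounded gradient trajectories that has the following property. For all large $R$, the ball $B(0,R)$ contains a nonempty open set of points $x^0$ from which the iterates $x^{i+1}=x^i-\alpha\nabla f(x^i)$ tend to infinity for every $\alpha\in[1/\exp_k(R),1]$.
\end{corollary}
\begin{proof}
By the rescaling used for Theorem \ref{thm:lower}(b), it suffices to treat the function \eqref{eq:f} with $D=D_2$, for $x^0\in\mathcal O_R$ and $\alpha\in[1/\exp_{p+1}(R),1]$.

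Let $x\in\Omega_\alpha$ with $u>R$, and let $h:=-\alpha\nabla f(x)$. In the notation of \eqref{eq:second}, formula \eqref{eq:first} gives $a=\alpha\mu(1+O(1/u))$ and $b=-\alpha\mu(\lambda+O(1/u))$. In particular $a^2/v=O(\alpha\mu\sqrt u)$. Since $v$ is a quadratic polynomial,
\[
\frac{v(x+h)}{v(x)}=1+b+\frac{\kappa a^2}{2v}+O(a^2+b^2).
\]
The increments of $U$ and $V$ over one step are therefore
\[
\alpha\mu(1+O(1/u))\qquad\text{and}\qquad-\alpha\mu(\lambda+O(1/u))+\frac{\kappa a^2}{2v},
\]
and both are $O(1/u)$. Suppose that $x^0,\dots,x^i\in\Omega_\alpha$. Then the polygonal line through the points $(U,V)(x^0),\dots,(U,V)(x^{i+1})$ satisfies \eqref{eq:scalar} with $\epsilon=\alpha$ and $g=4p\kappa(1+O(1/u))$. Lemma \ref{lem:tower} gives $x^{i+1}\in\Omega_\alpha$. By induction all iterates lie in $\Omega_\alpha$. Finally, $U$ increases by at least $\alpha\mu/2$ at every step, so it tends to infinity.
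\end{proof}

\end{document}
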